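# Dimension-Free Adversarial Robustness Through Optimally Designed Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data can supply the additional samples that adversarially robust learning requires, but generating them is expensive. Consider the $d$-dimensional Gaussian model with $n$ real samples and $\ell_\infty$ radius $\epsilon$. Ouyang, Xie and Cheng showed that $288\epsilon^2\sqrt{nd}/c$ synthetic samples give robust error $10^{-3}$ when the synthetic class means are the true means multiplied by $c\ge1$. We keep their noise level and class separation, and optimize over the direction of the synthetic mean and over the learner. We determine the limit of the optimal robust error exactly, for every separation. In particular, for $c\ge 1$, $53n/c^2$ synthetic samples suffice and $9n/c^2$ do not, so the dimension disappears from the sample complexity. The lower bound covers all generators of this form and all classifiers, linear or not. A polynomial-time method attains the optimal order. For the original distribution and estimator we also find the exact threshold, which improves the factor $1/c$ to order $1/c^2$.

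## 1. Introduction

Robust classification can require far more data than standard classification (Schmidt et al., 2018). A successful remedy is to enlarge the training set with samples from a generative model (Gowal et al., 2021). Generation is slow, however, so the number of synthetic samples is a resource worth minimizing.

The usual theoretical model is a mixture of two Gaussians with means $\pm\mu\in\mathbb R^d$, scaled so that $n$ labeled samples give nontrivial standard accuracy. Carmon et al. (2019) proved that self-training becomes robust after $O(\epsilon^2\sqrt{nd})$ unlabeled samples from the true distribution. Ouyang et al. (2023) replaced these by synthetic samples with means $\pm c\mu$ and gained a factor $c$. Both bounds grow as $\sqrt d$. For such data, no learner can avoid this growth by more than a logarithmic factor.

This paper asks: *at a given class separation, which synthetic distribution yields robustness from the fewest samples, and how many does it need?*

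We answer this question with the exact constant. The optimal generator concentrates its separation on a small fraction of the coordinates, enough to support one robust classifier. The table gives the number of synthetic samples for robust error $10^{-3}$, with $c\geq1$ fixed and $\epsilon^2\sqrt{d/n}$ large. Here $z\approx3.09$, and the other constants are defined in Section 3.

| Result | Synthetic mean | Learner | Synthetic samples |
|---|---|---|---|
| Carmon et al. (2019) | $\mu$ | self-training | $288\epsilon^2\sqrt{nd}$ suffice |
| Ouyang et al. (2023) | $c\mu$ | self-training | $288\epsilon^2\sqrt{nd}/c$ suffice |
| Theorem 3.1 | $c\mu$ | self-training | exact threshold $a_\epsilon^2\sqrt{nd}/(c\gamma_c)^2\le 2\epsilon^2\sqrt{nd}/c^2$ |
| **Theorem 3.4** | optimal, of norm $c\lVert\mu\rVert$ | optimal | **exact threshold** $2\psi(\epsilon)z^2n/c^2\le53n/c^2$ |

Section 2 describes the model and recalls the earlier guarantee. Section 3 states the exact thresholds. Section 4 gives an efficient generation procedure with a non-asymptotic guarantee. Sections 5 and 6 discuss related work and limitations. All proofs are in the appendices.

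## 2. Problem Formulation and Preliminaries

The label $y$ is uniform on $\{-1,1\}$, and $x\mid y\sim\mathcal N(y\mu,\sigma^2\mathbb I_d)$. The robust error of a Borel classifier $f:\mathbb R^d\to\{-1,1\}$ is
$$\mathrm{err}_{\rm robust}(f)=\mathbb P\big(\exists x':\ \|x'-x\|_\infty\le\epsilon,\ f(x')\ne y\big).$$
We write $f_\theta(x)=\operatorname{sign}(\theta^\top x)$ and use $\|\cdot\|$ for the Euclidean norm. The letter $Z$ denotes a standard normal variable, and $Q(t)=\mathbb P(Z>t)$. Logarithms are natural.

The real data $\mathcal D_{\rm train}=\{(x_i,y_i)\}_{i=1}^n$ are independent samples from this model. We use the parameter setting of Ouyang et al. (2023):
$$0<\epsilon\le\tfrac12,\qquad \sigma=(nd)^{1/4},\qquad\|\mu\|^2=d.$$
Put $\rho=\sqrt{d/n}$. Then $\sigma^2=n\rho=d/\rho$ and $d\le\sigma^4$.

### 2.1. Self-Training Using Synthetic Data

The synthetic features $\tilde x_1,\dots,\tilde x_{\tilde n}$ are unlabeled independent samples from
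$$\tfrac12\mathcal N(\tilde\mu,\sigma^2\mathbb I_d)+\tfrac12\mathcal N(-\tilde\mu,\sigma^2\mathbb I_d).\tag{1}$$
Self-training computes $\hat\theta_{\rm inter}=\frac1n\sum_iy_ix_i$, assigns pseudo-labels $\tilde y_i=\operatorname{sign}(\hat\theta_{\rm inter}^\top\tilde x_i)$, and returns
$$\hat\theta_{\rm final}=\frac1{n+\tilde n}\Big(\sum_{i=1}^ny_ix_i+\sum_{i=1}^{\tilde n}\tilde y_i\tilde x_i\Big).$$
Theorem 3.4 of Ouyang et al. (2023) takes $\tilde\mu=c\mu$ and assumes that $\epsilon^2\rho$ exceeds a universal constant. It states that
$$\tilde n\ge\frac{288\,\epsilon^2\sqrt{nd}}{c}\quad\Longrightarrow\quad\mathbb E\,\mathrm{err}_{\rm robust}(f_{\hat\theta_{\rm final}})\le10^{-3}.\tag{2}$$

### 2.2. Designing the Synthetic Distribution

A *generator* is a measurable rule that chooses the mean in (1) from $\mu$, $\mathcal D_{\rm train}$ and an independent random seed $\omega$, subject to
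$$\|\tilde\mu\|\le c\|\mu\|.$$
As in (2), the generator has access to $\mu$, and $c$ limits how distinguishable its classes are. A *learner* maps $\mathcal D_{\rm train}$, $\omega$ and the synthetic features to a classifier $\hat f$. It knows the numerical parameters and the generator's rule, but not $\mu$. The optimal robust error is
$$\mathcal E^*=\inf_{\text{generator, learner}}\ \sup_{\|\mu\|^2=d}\ \mathbb E\,\mathrm{err}_{\rm robust}(\hat f).$$
The error is always measured on the real distribution.

## 3. Theoretical Results: Optimal Synthetic Distribution

### 3.1. Theoretical Setup

All limits are taken along sequences of parameters $(n,d,\epsilon,c,\tilde n)$ with
$$\epsilon^2\rho\to\infty.$$
This is the asymptotic form of the hypothesis of (2). The number $n$ may stay bounded, and $\epsilon$ may tend to zero.

Two functions determine the optimal error. The first measures the information in one unlabeled sample with signal-to-noise ratio $\lambda=c^2\|\mu\|^2/\sigma^2=c^2\rho$:
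$$D(\lambda)=\mathbb E\log\cosh(\lambda+\sqrt\lambda Z)-\frac\lambda2 .$$
It satisfies $D(\lambda)\sim\lambda/2$ as $\lambda\to\infty$ and $D(\lambda)\sim\lambda^2/4$ as $\lambda\to0$.

The second measures the information needed per unit of squared robust margin:
$$\psi(\epsilon)=\inf_{\epsilon<r<1}\frac{I(r)}{(r-\epsilon)^2},\qquad I(r)=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r).$$
It is continuous, with $\psi(0)=\frac12$ and
$$\frac1{2(1-\epsilon)^2}\le\psi(\epsilon)\le\frac{\log2}{(1-\epsilon)^2}.\tag{3}$$
These facts are proved in Appendix A.1.

### 3.2. The Limits of Scaling the True Mean

We first sharpen (2) without changing the data or the estimator. Let $\gamma_c=1-2Q(c)$, and let $a_\epsilon$ be the unique positive solution of $a=\epsilon\,\mathbb E|a+Z|$. It satisfies $\sqrt{2/\pi}\,\epsilon\le a_\epsilon\le0.9\epsilon$.

**Theorem 3.1.** *Let $\tilde\mu=c\mu$ with $c$ bounded away from zero, and set*
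$$A=\frac{c\gamma_c\,\tilde n}{\sigma\sqrt{n+\tilde n}}.$$

1. *If $\liminf A/a_\epsilon>1$, then $\mathbb E\,\mathrm{err}_{\rm robust}(f_{\hat\theta_{\rm final}})\to0$ uniformly in $\mu$.*
2. *If $\limsup A/a_\epsilon<1$, then $\mathbb E\,\mathrm{err}_{\rm robust}(f_{\hat\theta_{\rm final}})\to1$ for $\mu\in\{-1,1\}^d$.*

*In particular, there is a universal constant $\tilde C$ such that, for $c\ge1$ and $\epsilon^2\rho\ge\tilde C$, the expected robust error is at most $10^{-3}$ whenever*
$$\tilde n\ge n\Big(\frac{2\epsilon^2\rho}{c^2}+\frac{\sqrt{2\epsilon^2\rho}}{c}\Big).\tag{4}$$

**Remark 3.2** (Comparison with the existing bound). The condition in (2) reads $\tilde n\ge288n\epsilon^2\rho/c$, so Theorem 3.1 implies (2) for all $c\ge1$. The statement in Ouyang et al. (2023) does not restrict $c$, although its proof uses $c\ge1$. Some restriction is necessary. For fixed $c$ and the smallest $\tilde n$ allowed by (2), the inequality $\gamma_c^2\le2c^2/\pi$ gives $A^2/a_\epsilon^2\le288c^3+o(1)$. If $c\le0.15$, the robust error on $\{-1,1\}^d$ therefore tends to one.

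A better learner alone cannot remove the factor $\sqrt d$. The next statement adapts the lower bounds of Schmidt et al. (2018) and Bhagoji et al. (2019) to our setting. We include it only for comparison.

**Proposition 3.3.** *Suppose that $\tilde\mu_j=g(\mu_j)$ for a function $g$ with $|g(1)-g(-1)|\le2c$. If*
$$n+c^2\tilde n\le\frac{\epsilon^2\sqrt{nd}}{2\log(d/n)},$$
*then every learner has $\sup_\mu\mathbb E\,\mathrm{err}_{\rm robust}(\hat f)\ge\frac12-o(1)$.*

### 3.3. The Optimal Sample Complexity

Our main result shows that the dependence on $d$ comes from the choice of synthetic mean.

**Theorem 3.4.** *Let $c>0$ vary arbitrarily. Suppose that $\epsilon\to\epsilon_0$ and*
$$\frac{\tilde n\,D(c^2\rho)}{\sigma^2}\to R\in[0,\infty].$$
*Then*
$$\mathcal E^*\to Q\Big(\sqrt{R/\psi(\epsilon_0)}\Big).$$

Fix a target error $\delta\in(0,\frac12)$ and let $z=Q^{-1}(\delta)$. By the theorem, the threshold for $\tilde n$ is
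$$\tilde n^*=\frac{\psi(\epsilon)z^2\sigma^2}{D(c^2\rho)}\sim\begin{cases}2\psi(\epsilon)z^2\,\dfrac n{c^2}&\text{if }c^2\rho\to\infty,\\[3mm]4\psi(\epsilon)z^2\,\dfrac n{c^4}\sqrt{\dfrac nd}&\text{if }c^2\rho\to0.\end{cases}\tag{5}$$
That is, for every fixed $\eta>0$, the target is eventually attainable if $\tilde n\ge(1+\eta)\tilde n^*$ and unattainable if $\tilde n\le(1-\eta)\tilde n^*$. The first case of (5) includes every fixed $c>0$. In the form of (2), the result reads as follows.

**Corollary 3.5.** *There is a universal constant $\tilde C$ such that, for $c\ge1$ and $\epsilon^2\rho\ge\tilde C$,*
$$\tilde n\ge\frac{53n}{c^2}\ \Longrightarrow\ \mathcal E^*<10^{-3},\qquad\qquad\tilde n\le\frac{9n}{c^2}\ \Longrightarrow\ \mathcal E^*>10^{-3}.$$

For the upper bound in Theorem 3.4, we construct a dictionary of about $\exp(\psi(\epsilon)z^2\sigma^2)$ sparse, nearly orthogonal unit vectors. For every $\mu$, it contains a vector $w$ for which $f_w$ has robust error at most $Q(z)$. The generator uses $\tilde\mu=c\sqrt d\,w$, so the Bayes classifier of the synthetic distribution is robust on the real one. The learner recovers $w$ by maximum likelihood.

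For the lower bound, we draw $\mu$ uniformly from $\{-1,1\}^d$. An arbitrary generator can make the coordinates of $\mu$ strongly dependent given the data, and a nonlinear classifier could exploit this dependence. Our adversary therefore works sequentially. In each coordinate it cancels as much as it can of the posterior mean *given the preceding coordinates of $\mu$*. We show that the attacked point is nearly Gaussian with a predictable drift, and that the information in the synthetic sample bounds the length of this drift.

**Remark 3.6** (Comparison with the existing optimal distribution). Ouyang et al. (2023, Proposition 3.2), following Deng et al. (2021), recommend $\tilde\mu=c(\mu-\epsilon\mathbf 1_d)$ when $\tilde n$ is very large. This rule acts coordinatewise, so Proposition 3.3 applies to it. For fixed $\epsilon$ and $c$, it needs at least of order $\sqrt{d/n}/\log(d/n)$ times as many samples as the optimal generator, whatever learner is used.

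**Remark 3.7** (Conditional generation). If $c^2\rho\to\infty$, the lower bound remains valid when the true synthetic labels are revealed, and even when each sample has its own mean of norm at most $c\|\mu\|$. See the end of Appendix A.4.

## 4. Block-Concentrated Generation

The dictionary behind Theorem 3.4 is exponentially large. The following procedure gives up a constant factor and runs in polynomial time. Its generator masks the true mean and amplifies what remains.

**Algorithm 1** (Block-concentrated generation and learning). *Input:* target error $\delta$.

1. Set $k=\lceil32\sigma^2\log(1/\delta)\rceil$. Fix a partition of the coordinates into blocks with sizes in $[k,2k)$.
2. *Generator.* Let $\mu_J$ denote $\mu$ with the entries outside $J$ set to zero. Choose a block $J$ maximizing $\|\mu_J\|^2/|J|$. Sample from (1) with $\tilde\mu=c\sqrt d\,\mu_J/\|\mu_J\|$.
3. *Learner.* Among unit vectors supported in a single block, find $\hat u$ maximizing $\sum_i(\hat u^\top\tilde x_i)^2$. This takes one singular value decomposition per block.
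4. Return $\hat\theta=\operatorname{sign}(\hat u^\top\hat\theta_{\rm inter})\,\hat u$.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $c>0$, $0<\delta\le\frac13$ and $\rho\ge33\log(1/\delta)$. If*
$$\tilde n\ge C\Big(\frac n{c^2}+\frac n{c^4}\sqrt{\frac nd}\Big)\log\frac1\delta,$$
*then Algorithm 1 satisfies $\mathbb E\,\mathrm{err}_{\rm robust}(f_{\hat\theta})\le\delta$ for every $\mu$ with $\|\mu\|^2=d$.*

Since $D(\lambda)$ is of order $\min(\lambda,\lambda^2)$, this matches (5) up to a constant factor for fixed $\delta$ and every $c$.

## 5. Related Work

**Sample Complexity of Adversarial Robustness.** Schmidt et al. (2018) introduced the Gaussian model and its robust sample complexity gap. Bhagoji et al. (2019) found the exact Bayes robust error under a Gaussian prior, and Dan et al. (2020) obtained minimax excess-risk bounds. These results concern samples from the true distribution. Our adversary extends the translation attacks of the first two papers to posteriors with arbitrary dependence.

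**Unlabeled and Synthetic Data.** The closest works are Carmon et al. (2019), Deng et al. (2021) and Ouyang et al. (2023), whose guarantees for general means use at least of order $\sqrt d$ additional samples when $\epsilon$ and $c$ are fixed. The proof of Theorem 3.1 uses the decomposition of the noise along $\hat\theta_{\rm inter}$ from Carmon et al. The idea of orienting a principal component with labeled data, used in Algorithm 1, appears in Zhai et al. (2019). Xing et al. (2022) study how generator quality affects adversarial training.

**Data Design and Information Theory.** Designing data for a learner is the subject of machine teaching (see Ma et al., 2018), and Ilyas et al. (2019) constructed datasets that promote robustness empirically. Nokleby et al. (2016) applied rate-distortion theory to standard classification. Our proofs use classical tools: random coding (Shannon, 1948), information densities (Verdú and Han, 1994), Cramér's exponential tilting, and coordinatewise comparison in the style of Marton (1986). The last step of Lemma A.3 is a form of fully adaptive Gaussian composition (Smith and Thakurta, 2022; Koskela et al., 2022). We include its short proof.

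## 6. Conclusion and Discussion

We determined the smallest asymptotic robust error attainable with Gaussian synthetic data of a given class separation. For fixed separation, the required number of synthetic samples is a constant multiple of the number of real samples needed for standard accuracy.

The results have three limitations. First, as in Ouyang et al. (2023), the generator has access to the true mean. A generator trained only on $\mathcal D_{\rm train}$ adds no information and remains subject to the supervised lower bounds. Second, the dimension-free guarantee requires designing the generator and the learner together. Third, we attain the exact constant only by exhaustive search. It would be interesting to attain it efficiently, and to test whether concentrating guidance on a few features helps diffusion models on images.

## Appendix A. Theoretical Details for Section 3

Notation introduced inside a proof is local to it. Since $\epsilon^2\rho\to\infty$, we have $\rho\to\infty$, $\epsilon\sigma\to\infty$, $\sigma^2=o(d)$ and $\log d=o(\sigma^2)$.

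### A.1. Closed forms and elementary bounds

Define the robust margin $M_\mu(\theta)=\mu^\top\theta-\epsilon\|\theta\|_1$. It is positively homogeneous and superadditive in $\theta$. The worst perturbation lowers $y\theta^\top x$ by $\epsilon\|\theta\|_1$, so for $\theta\neq0$,
$$\mathrm{err}_{\rm robust}(f_\theta)=Q\Big(\frac{M_\mu(\theta)}{\sigma\|\theta\|}\Big).\tag{6}$$

The bounds (3) and the value $\psi(0)=\frac12$ follow from $I(r)\ge r^2/2$, $I(1)=\log2$, and $I(r)\sim r^2/2$ as $r\to0$. On $[0,1)$, the function
$$\psi(\epsilon)^{-1/2}=\sup_{0<r<1}\frac{r-\epsilon}{\sqrt{I(r)}}$$
is positive, finite, convex, nonincreasing and lower semicontinuous. It is therefore continuous, including at $0$.

Let $\ell_\lambda(t)=\log\cosh(\sqrt\lambda\,t)-\lambda/2$. This is the log-likelihood ratio of $T=\sqrt\lambda\,y+Z$ against $\mathcal N(0,1)$, where $y$ is an independent uniform sign. Since $\ell_\lambda$ is even, $\mathbb E\,\ell_\lambda(T)=D(\lambda)$.

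**Lemma A.1.** *The function $D$ is nondecreasing, and*
$$\tfrac12\big(\lambda-\log(1+\lambda)\big)\le D(\lambda)\le\min\big(\tfrac\lambda2,\tfrac{\lambda^2}4\big),\qquad\operatorname{Var}\ell_\lambda(T)\le\min(\lambda,\lambda^2)\le8D(\lambda).$$

*Proof.* Since $\mathbb E[y\mid T]=\tanh(\sqrt\lambda T)$, we have
$$F(\lambda):=\mathbb E\tanh(\lambda+\sqrt\lambda Z)=\mathbb E\tanh^2(\lambda+\sqrt\lambda Z),$$
and $1-F(\lambda)$ is the minimum mean squared error for estimating $y$ from $T$. The best linear estimator has error $1/(1+\lambda)$, so $F(\lambda)\ge\lambda/(1+\lambda)$. Also $F(\lambda)\le\min(1,\lambda)$, because $\tanh$ is odd, bounded by $1$ and $1$-Lipschitz.

Gaussian integration by parts gives $D'=F+\frac12(1-F)-\frac12=F/2$, an instance of the identity of Guo et al. (2005). Integrating proves the first pair of bounds, as well as
$$D(\lambda)\ge\frac{\lambda^2}{4(1+\lambda)}\ge\frac{\min(\lambda,\lambda^2)}8.$$
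Finally, $\ell_\lambda(T)$ has the law of $\ell_\lambda(\sqrt\lambda+Z)$. The Gaussian Poincaré inequality bounds its variance by $\lambda F(\lambda)$. ∎

### A.2. Proof of Theorem 3.1

Let $H(a)=\mathbb E|a+Z|$ for $a\ge0$. Then $H(0)=\sqrt{2/\pi}$ and $H'(a)=1-2Q(a)\in[0,1]$, and $H'(a)/a$ decreases from $\sqrt{2/\pi}$. Hence $t\mapsto H(\sqrt t)$ is concave, and $H(a)\le\sqrt{2/\pi}\,(1+a^2/2)$.

The function $a-\epsilon H(a)$ has slope at least $\frac12$. It is nonpositive at $\sqrt{2/\pi}\,\epsilon$ and positive at $0.9\epsilon$. This proves the stated properties of $a_\epsilon$.

Fix an arbitrary sequence of means $\mu$. Write $\hat\theta_{\rm inter}=\mu+\sigma g_0/\sqrt n$ with $g_0\sim\mathcal N(0,\mathbb I_d)$. Then $\mu^\top\hat\theta_{\rm inter}=d(1+O_P(1/\sigma))$ and $\|\hat\theta_{\rm inter}\|=\sigma\rho(1+o_P(1))$. With $u=\hat\theta_{\rm inter}/\|\hat\theta_{\rm inter}\|$, it follows that
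$$\chi:=u^\top\mu/\sigma=1+o_P(1).$$

We may write $\tilde y_i\tilde x_i=s_i(c\mu+\sigma g_i)$, where the $g_i$ are independent standard Gaussian vectors and $s_i=\operatorname{sign}(c\chi+u^\top g_i)$. Given $g_0$ and all the $u^\top g_i$, the projection of $\sum_is_ig_i$ onto $u^\perp$ is $\mathcal N(0,\tilde n(\mathbb I_d-uu^\top))$. Adding and subtracting an independent Gaussian multiple of $u$ gives
$$\sum_is_ig_i=\sqrt{\tilde n}\,g'+\xi u,\qquad\mathbb E|\xi|\le2\tilde n,$$
where $g'\sim\mathcal N(0,\mathbb I_d)$ is independent of $g_0$. With $N=n+\tilde n$, we obtain
$$\theta:=\frac{\sqrt N}\sigma\hat\theta_{\rm final}=\hat A\mu+g+\frac{\xi}{\sqrt N}u,\qquad\hat A=\frac{n+c\sum_is_i}{\sigma\sqrt N},\qquad g\sim\mathcal N(0,\mathbb I_d).$$

Condition on $g_0$ with $\chi\ge\frac12$. The $s_i$ are then independent. Their mean $1-2Q(c\chi)$ differs from $\gamma_c$ by at most $2|\chi-1|$, and $\operatorname{Var}(cs_i)\le4c^2Q(c/2)\le16$. Moreover, $\gamma_c$ is bounded away from zero, $1/\sigma=o(\epsilon)$, and $n/(\sigma\sqrt N)\le\rho^{-1/2}=o(\epsilon)$. Thus $\hat A=A+o_P(A+\epsilon)$. Also $|\xi|/\sqrt N=O_P(A\sigma)=o_P(A\sqrt d)$. Consequently,
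$$\|\theta-A\mu-g\|=o_P\big((A+\epsilon)\sqrt d\big).$$

Both $\mu^\top g$ and $\|A\mu+g\|_1$ have variance at most $d$, and $\sqrt d=o(\epsilon d)$. Using $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$ for the remainder, we find
$$\frac{M_\mu(\theta)}d=A-\frac\epsilon d\sum_jH(A|\mu_j|)+o_P(A+\epsilon).$$
By concavity, $d^{-1}\sum_jH(A|\mu_j|)\le H(A)$, with equality on $\{-1,1\}^d$.

In either case of the theorem, $|A-\epsilon H(A)|\ge\frac12|A-a_\epsilon|\ge\kappa(A+\epsilon)$ eventually, for some constant $\kappa>0$. We also have $\|\theta\|=O_P((1+A)\sqrt d)$ and
$$\frac{(A+\epsilon)d}{\sigma(1+A)\sqrt d}\ge\epsilon\sqrt\rho\to\infty.$$
The argument of $Q$ in (6) therefore tends in probability to $+\infty$ in case 1 and to $-\infty$ in case 2. Bounded convergence proves both claims.

For the last claim, put $t=\sqrt2\,\epsilon\sigma/c$. Condition (4) says that $\tilde n\ge t^2+t\sqrt n$, which implies $\tilde n^2\ge t^2(n+\tilde n)$. Hence $A\ge\sqrt2\,\gamma_1\epsilon>0.96\epsilon>1.06a_\epsilon$. If no $\tilde C$ worked, a sequence of counterexamples with $\epsilon^2\rho\to\infty$ would contradict case 1. ∎

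### A.3. Upper bound in Theorem 3.4

**Lemma A.2** (A dictionary of robust classifiers). *Fix $z>0$, $R'>\psi(\epsilon_0)z^2$ and $\kappa>0$. Eventually there is a set $\mathcal W$ of unit vectors in $\mathbb R^d$ such that:*

1. *$\log|\mathcal W|\le R'\sigma^2$;*
2. *$|w^\top w'|\le\kappa$ for distinct $w,w'\in\mathcal W$;*
3. *for every $\mu$ with $\|\mu\|^2=d$, some $w\in\mathcal W$ has $M_\mu(w)\ge z\sigma$.*

*Proof.* By the definition of $\psi$, we can choose constants $r\in(\epsilon_0,1)$, $\alpha>0$ and $0<\eta<\min(\frac1{10},\frac\kappa4)$ with
$$\alpha I(r)+\eta<R',\qquad z_1:=\sqrt\alpha\,\big(r\sqrt{1-\eta}-\epsilon_0\big)>z.$$
Next choose $L$, and then $K$, so large that
$$\tfrac12\eta^{3/2}\sqrt L\ge\sqrt\alpha+2z_1,\qquad K^2\ge8/\eta,\qquad LK^{-2}\log(10eK^2)<\eta.$$

Put $k=\alpha\sigma^2$ and $p=k/d\to0$. Let $P$ be the law of $\xi\in\{-1,0,1\}^d$ with independent coordinates and $P(\xi_j=1)=P(\xi_j=-1)=p/2$. The event $S=\{|\|\xi\|^2-k|\le k^{2/3}\}$ has probability $1-o(1)$. Let $\bar P$ be the law of $u=\xi/\|\xi\|$ conditional on $S$.

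Call $\mu$ *spiky* if $\sum_j\mu_j^2\mathbf 1\{|\mu_j|>K\}>\eta d$. All estimates below are uniform in $\mu$.

*Step 1: means that are not spiky.* Let $\bar\mu_j=\mu_j\mathbf 1\{|\mu_j|\le K\}$ and $\nu=\|\bar\mu\|/\sqrt d\in[\sqrt{1-\eta},1]$. Since $t\mapsto\cosh\sqrt t$ is convex, for $a\ge0$ we have
$$\Lambda(a):=\log\Big(\frac1d\sum_j\cosh(a\bar\mu_j)\Big)\ge\log\cosh(a\nu)\ge a\nu-\log2.$$
The function $ar\nu-\Lambda(a)$ vanishes at $0$ and has positive slope there. It is negative for $a>\log2/((1-r)\nu)$. It therefore has a positive maximizer $a=O(1)$, at which
$$\Lambda'(a)=r\nu,\qquad ar\nu-\Lambda(a)\le\sup_t\,(tr-\log\cosh t)=I(r).$$

Set $q_j=\cosh(a\bar\mu_j)e^{-\Lambda(a)}$. Then $\sum_jq_j=d$ and $\max_jq_j=O(1)$. Define a product law $P'$ by
$$P'(\xi_j=\pm1)=\tfrac p2\,e^{\pm a\bar\mu_j-\Lambda(a)},\qquad P'(\xi_j=0)=1-pq_j.$$
Under $P'$, the variables $\|\xi\|^2$ and $\mu^\top\xi$ have means $k$ and $kr\nu$, and both have variance $O(k)$. The event $B=S\cap\{\mu^\top\xi\ge kr\nu-k^{2/3}\}$ thus has $P'(B)=1-o(1)$. Using $\log t\le t-1$ and $\sum_j(1-q_j)=0$,
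$$\begin{aligned}\mathrm{KL}(P'\|P)&=k\big(ar\nu-\Lambda(a)\big)+\sum_j(1-pq_j)\log\frac{1-pq_j}{1-p}\\&\le kI(r)+\sum_j\frac{p^2(1-q_j)^2}{1-p}=kI(r)+o(k).\end{aligned}$$
Data processing gives $\mathrm{KL}(P'\|P)\ge P'(B)\log(1/P(B))-\log2$. Hence $P(B\mid S)\ge P(B)\ge e^{-kI(r)-o(k)}$. On $B$, the identity $\|\xi\|_1=\|\xi\|^2$ gives
$$M_\mu(u)\ge\sqrt k\,(r\nu-\epsilon-o(1))\ge(z_1-o(1))\sigma.$$

*Step 2: spiky means.* Let $b=\lceil L\sigma^2\rceil$ and $s=\lceil b/K^2\rceil$. Eventually $b\le d$ and $s\le\eta b/4$. Partition the coordinates into blocks with sizes in $[b,2b)$. For each set of $s$ coordinates within one block, take a $\frac12$-net of the unit sphere on those coordinates, with at most $5^s$ points. Let $\mathcal Z$ consist of all these points and $0$. Eventually,
$$\log|\mathcal Z|\le\log(2d)+s\log(10eK^2)\le\eta\sigma^2.$$

If $\mu$ is spiky, some block $J$ has $\sum_{j\in J}\mu_j^2\mathbf 1\{|\mu_j|>K\}>\eta b$. The $s$ entries of largest magnitude in $J$ have squared norm at least $\eta b$. Indeed, they either include every entry of $J$ exceeding $K$ in magnitude, or have squared norm at least $sK^2\ge b$.

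Unit vectors at distance at most $\frac12$ have inner product at least $\frac78$. So some $\zeta\in\mathcal Z$ satisfies
$$M_\mu(\zeta)\ge\tfrac78\sqrt{\eta b}-\epsilon\sqrt s\ge\tfrac12\sqrt{\eta L}\,\sigma.$$
By symmetry, $u\sim\bar P$ has $\mu^\top u\ge0$ with probability at least $\frac12$. In that case $M_\mu(u)\ge-\epsilon\|\xi\|\ge-\sqrt\alpha\,\sigma$. The choice of $L$ then gives $M_\mu(u+\eta\zeta)\ge2z_1\sigma$, while $\|u+\eta\zeta\|\le2$.

*Step 3: the dictionary.* Write $w(u,\zeta)=(u+\eta\zeta)/\|u+\eta\zeta\|$. Steps 1 and 2 give a number $\pi_0=e^{-kI(r)-o(k)}$ such that, for every $\mu$, some $\zeta\in\mathcal Z$ satisfies
$$\bar P\big(M_\mu(w(u,\zeta))\ge z\sigma+1\big)\ge\pi_0.$$
For each $\zeta\in\mathcal Z$, draw $\lceil d^2/\pi_0\rceil$ vectors $u$ from $\bar P$, with all draws independent. Let $\mathcal W$ consist of the resulting vectors $w(u,\zeta)$. The logarithm of the number of draws is at most $(\alpha I(r)+\eta+o(1))\sigma^2$, which proves property 1.

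The sphere of radius $\sqrt d$ has a $1$-net with at most $(3\sqrt d)^d$ points. Except with probability $(3\sqrt d)^de^{-d^2}=o(1)$, every net point has margin at least $z\sigma+1$ for some $w\in\mathcal W$. Since $M_\mu(w)$ is $1$-Lipschitz in $\mu$, property 3 follows.

For two independent draws from $P$, the size of the common support is $\mathrm{Bin}(d,p^2)$. By the Chernoff bound, it exceeds $\eta k/2$ with probability at most $(2ep/\eta)^{\eta k/2}$. Since $p\to0$, this is eventually below $e^{-C\sigma^2}$ for every constant $C$. Conditioning both draws on $S$ costs a factor $1+o(1)$. A union bound shows that, with probability $1-o(1)$, all pairs of draws satisfy $|u^\top u'|\le\eta$. Then
$$|w^\top w'|\le\frac{3\eta+\eta^2}{(1-\eta)^2}\le4\eta\le\kappa.$$
Some realization therefore has all three properties. ∎

*Proof of the upper bound.* If $R=0$, use a constant classifier. Otherwise fix $z>0$ with $\psi(\epsilon_0)z^2<R$. Choose $R'$ and $\kappa\in(0,\frac19)$ with
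$$\psi(\epsilon_0)z^2<R'<(1-9\kappa)R,$$
and take $\mathcal W$ from Lemma A.2. The generator chooses $w\in\mathcal W$ maximizing $M_\mu(w)$ and sets $\tilde\mu=c\sqrt d\,w$. With $\lambda=c^2\rho$, the learner returns $f_{\hat w}$, where $\hat w\in\mathcal W$ maximizes
$$L(w')=\sum_{i=1}^{\tilde n}\ell_\lambda(w'^\top\tilde x_i/\sigma).$$

Put $V=\tilde nD(\lambda)$, which tends to infinity. Lemma A.1 and Chebyshev's inequality give
$$\mathbb P\big(L(w)\le(1-\kappa)V\big)\le\frac8{\kappa^2V}\to0.$$
For $w'\ne w$, a Gaussian integral gives $\mathbb Ee^{L(w')}=\cosh(\lambda\,w^\top w')^{\tilde n}$. Moreover,
$$\log\cosh(\kappa\lambda)\le\kappa\min(\lambda,\lambda^2)\le8\kappa D(\lambda).$$
By Markov's inequality and a union bound,
$$\mathbb P\big(\exists w'\ne w:\ L(w')>(1-\kappa)V\big)\le e^{R'\sigma^2-(1-9\kappa)V}\to0.$$
Thus $\mathbb P(\hat w\ne w)\to0$ uniformly in $\mu$, and (6) gives $\limsup\mathcal E^*\le Q(z)$. Now let $z$ increase to $\sqrt{R/\psi(\epsilon_0)}$. ∎

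### A.4. Lower bound in Theorem 3.4

Let $T_\epsilon(t)=\operatorname{sign}(t)(|t|-\epsilon)_+$, applied coordinatewise to vectors.

**Lemma A.3** (A sequential attack). *Let $\mu$ be uniform on $\{-1,1\}^d$. Let $\mathcal F$ be any data jointly distributed with $\mu$, and let $\hat f$ be a classifier computed from $\mathcal F$. Set*
$$m_j=\mathbb E[\mu_j\mid\mathcal F,\mu_1,\dots,\mu_{j-1}].$$
*Then, for every $z>0$,*
$$\mathbb E\,\mathrm{err}_{\rm robust}(\hat f)\ge Q(z)-\mathbb P\big(\|T_\epsilon(m)\|>z\sigma\big)-\sqrt{\frac{\mathbb E\|m\|^2}d}-\frac3\sigma.$$

*Proof. Step 1: the attack.* Write the test point as $y(\mu+\sigma g)$, where $y$ and $g\sim\mathcal N(0,\mathbb I_d)$ are independent of each other and of $(\mu,\mathcal F)$. Since $\|m-T_\epsilon(m)\|_\infty\le\epsilon$, the adversary may move it to $yX$, where
$$X=T_\epsilon(m)+(\mu-m)+\sigma g.$$
Let $\varphi(x)=\frac12\mathbf 1\{\hat f(x)=1\}+\frac12\mathbf 1\{\hat f(-x)=-1\}$. The expected robust accuracy is at most $\mathbb E\varphi(X)$, and $\varphi(x)+\varphi(-x)=1$.

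*Step 2: one coordinate.* Put $s^2=\sigma^2+1$. Let $U$ be a $\{-1,1\}$-valued variable of mean $t$, minus $t$. Let $Y=U+\sigma Z$ with $Z$ independent of $U$. We claim that
$$\mathrm{KL}\big(\mathrm{Law}(Y)\,\|\,\mathcal N(0,s^2)\big)\le\frac{t^4}{2\sigma^4}+\frac9{\sigma^6}.\tag{7}$$
For all real $v$,
$$\mathbb Ee^{vY/s-v^2/2}=\mathbb Ee^{(v/s)U-(v/s)^2/2}.$$
The probabilists' Hermite polynomials therefore satisfy $\mathbb E\,\mathrm{He}_l(Y/s)=s^{-l}\,\mathbb E\,\mathrm{He}_l(U)$. The density of $Y$ relative to $\mathcal N(0,s^2)$ is bounded, so Parseval's identity gives
$$\mathrm{KL}\le\chi^2=\sum_{l\ge1}\frac{(\mathbb E\,\mathrm{He}_l(U))^2}{l!\,s^{2l}}.$$
The first term is zero, and the second is $t^4/(2s^4)$. Cramér's inequality states that $|\mathrm{He}_l(x)|\le1.09\sqrt{l!}\,e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). Since $|U|\le2$, the remaining terms sum to at most $9\sum_{l\ge3}s^{-2l}\le9/\sigma^6$. This proves (7).

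*Step 3: replacing the coordinates.* Generate the variables in the order
$$\mathcal F,\ X_1,\ \mu_1,\ \dots,\ X_d,\ \mu_d,$$
each from its conditional law given its predecessors. The noises $g_1,\dots,g_{j-1}$ are independent of $(\mu,\mathcal F)$. So, given the predecessors of $X_j$, the sign $\mu_j$ has mean $m_j$, and $X_j-T_\epsilon(m_j)$ has the law of $Y$ with $t=m_j$. The conditional law of $\mu_j$ is defined by Bayes' formula for every real value of $X_j$.

Suppose that each $a_j$ is a bounded function of the predecessors of $X_j$. Let $\mathbb P_a$ be the joint law obtained by drawing each $X_j$ from $\mathcal N(a_j,s^2)$ and keeping all other conditional laws. The chain rule, (7) and $\sigma^4\ge d$ give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_{T_\epsilon(m)})\le\frac{\mathbb E\|m\|^2}{2d}+\frac9{\sigma^2}.$$
Now take
$$a_j=T_\epsilon(m_j)\,\mathbf 1\Big\{\sum_{i\le j}T_\epsilon(m_i)^2\le z^2\sigma^2\Big\}.$$
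Then $\sum_ja_j^2\le z^2s^2$ always. The laws $\mathbb P_a$ and $\mathbb P_{T_\epsilon(m)}$ coincide on the event $\{\|T_\epsilon(m)\|\le z\sigma\}$. By Pinsker's inequality,
$$\mathbb E\varphi(X)\le\mathbb E_a\varphi(X)+\mathbb P\big(\|T_\epsilon(m)\|>z\sigma\big)+\sqrt{\frac{\mathbb E\|m\|^2}d}+\frac3\sigma.\tag{8}$$

*Step 4: Gaussian comparison.* Under $\mathbb P_0$, the vector $X$ is $\mathcal N(0,s^2\mathbb I_d)$ and independent of $\mathcal F$. Hence $\mathbb E_0\varphi(X)=\frac12$.

Append a variable $X_{d+1}$, which $\varphi$ ignores. It is conditionally Gaussian with variance $s^2$. Its mean is $0$ under $\mathbb P_0$, and $a_{d+1}=(z^2s^2-\sum_{j\le d}a_j^2)^{1/2}$ under $\mathbb P_a$. With $W=s^{-2}\sum_{j\le d+1}a_jX_j$,
$$\frac{d\mathbb P_a}{d\mathbb P_0}=e^{W-z^2/2}.$$
Successive conditioning gives $\mathbb E_0e^{vW-v^2z^2/2}=1$ for all real $v$. Thus $W\sim\mathcal N(0,z^2)$ under $\mathbb P_0$. The Neyman–Pearson lemma now gives
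$$\mathbb E_a\varphi(X)\le\mathbb P_a(W>0)=1-Q(z).$$
Substituting this into (8) proves the lemma. ∎

*Proof of the lower bound.* We may assume $R<\infty$. Fix any sequence of generators and learners, and draw $\mu$ uniformly from $\{-1,1\}^d$. Write $\mathcal G=(\mathcal D_{\rm train},\omega)$, let $\tilde X$ be the synthetic sample, and put $\mathcal F=(\mathcal G,\tilde X)$. Define $m$ as in Lemma A.3. All posteriors below have full support, so $|m_j|<1$. Let $V=\tilde nD(c^2\rho)=(R+o(1))\sigma^2$.

*Step 1: the real data.* Given $\mathcal G$, the coordinates of $\mu$ are independent, with means
$$b_j=\tanh h_j,\qquad h_j=\sigma^{-2}\sum_{i=1}^ny_ix_{ij}.$$
Given $\mu$, we have $h_j\sim\mathcal N(\mu_j/\rho,1/\rho)$. For $\rho\ge1$, therefore,
$$\mathbb E\|h\|^2\le2\sigma^2,\qquad\mathbb E\sum_jh_j^4\le10\sigma^2/\rho.\tag{9}$$

*Step 2: the synthetic data.* Let $q$ be the density of $\tilde n$ independent $\mathcal N(0,\sigma^2\mathbb I_d)$ vectors. The chain rule and Bayes' formula give
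$$\imath:=\sum_j\log\frac{1+m_j\mu_j}{1+b_j\mu_j}=\log\frac{p(\mu\mid\mathcal F)}{p(\mu\mid\mathcal G)}=\log\frac{p(\tilde X\mid\mu,\mathcal G)}{q(\tilde X)}+\log\frac{q(\tilde X)}{p(\tilde X\mid\mathcal G)}.\tag{10}$$
Given $(\mu,\mathcal G)$, the first term on the right is a sum of $\tilde n$ independent log-likelihood ratios as in Lemma A.1, with parameter $\|\tilde\mu\|^2/\sigma^2\le c^2\rho$. Its conditional mean is at most $V$, and its conditional variance is at most $8V$.

The exponential of the second term has mean one. That term thus has nonpositive mean and exceeds $\sigma$ with probability at most $e^{-\sigma}$. Hence
$$\mathbb E\,\imath\le V,\qquad\imath\le V+o_P(\sigma^2).\tag{11}$$

*Step 3: the information in each coordinate.* Given $(\mathcal F,\mu_1,\dots,\mu_{j-1})$, the $j$th summand of $\imath$ has mean
$$k_j=I(m_j)-I(b_j)-I'(b_j)(m_j-b_j)=\int_{b_j}^{m_j}\frac{m_j-t}{1-t^2}\,dt\ \ge\ \tfrac12(m_j-b_j)^2.\tag{12}$$
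Thus $m_j^2\le4k_j+2h_j^2$. By (9) and (11),
$$\mathbb E\|m\|^2\le4V+4\sigma^2=O(\sigma^2)=o(d).\tag{13}$$
The conditional variance of the same summand is
$$(1-m_j^2)(\operatorname{artanh}m_j-h_j)^2\le2m_j^2+2h_j^2,$$
where we used $|t|\le|\sinh t|$. The martingale sum $\imath-\sum_jk_j$ therefore has variance $O(\sigma^2)$. With (11), this gives
$$\sum_jk_j\le(R+o_P(1))\sigma^2.\tag{14}$$

*Step 4: the surviving drift.* We first show that
$$k_j\ge I\big((|m_j|-|b_j|)_+\big).$$
By symmetry, it suffices to consider $m_j>|b_j|$. Restrict the integral in (12) to $[|b_j|,m_j]$ and shift the variable by $|b_j|$. The claim follows because $1/(1-t^2)$ increases on $[0,1)$ and $I(r)=\int_0^r\frac{r-t}{1-t^2}\,dt$.

Set $\beta=\epsilon(\epsilon^2\rho)^{-1/4}$. Then $\beta/\epsilon\to0$ and $\beta^2\rho\to\infty$. By the definition of $\psi$,
$$|T_\epsilon(m_j)|\le\big(|m_j|-|b_j|-(\epsilon-\beta)\big)_++(|b_j|-\beta)_+\le\sqrt{\frac{k_j}{\psi(\epsilon-\beta)}}+\frac{h_j^2}\beta.$$
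By (9), $\mathbb E\sum_jh_j^4/\beta^2=o(\sigma^2)$. The triangle inequality, (14) and the continuity of $\psi$ now give
$$\frac{\|T_\epsilon(m)\|}\sigma\le\sqrt{R/\psi(\epsilon_0)}+o_P(1).$$

For every $z>\sqrt{R/\psi(\epsilon_0)}$, Lemma A.3 and (13) show that the expected robust error, averaged over $\mu$, is at least $Q(z)-o(1)$. The supremum over $\mu$ is no smaller. Letting $z$ decrease to $\sqrt{R/\psi(\epsilon_0)}$ completes the proof of Theorem 3.4. ∎

For Remark 3.7, include the synthetic labels in $\mathcal G$. The first term on the right of (10) is then conditionally Gaussian, with mean at most $\tilde nc^2\rho/2$ and variance at most $\tilde nc^2\rho$. This holds also when the samples have different means. If $c^2\rho\to\infty$, then $\tilde nc^2\rho/2=(1+o(1))V$, and the rest of the proof is unchanged.

### A.5. Proofs of Proposition 3.3 and Corollary 3.5

*Proof of Proposition 3.3.* Draw $\mu$ uniformly from $\{-1,1\}^d$ and reveal the synthetic labels. On $\{-1,1\}$, the function $g$ is affine with a slope $c'$ satisfying $|c'|\le c$. The posterior is a product measure, so $m_j=\tanh h_j$, where
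$$h_j\mid\mu\sim\mathcal N(t\mu_j,t),\qquad t=\frac{n+c'^2\tilde n}{\sigma^2}\le\frac{\epsilon^2}{4\log\rho}.$$
Eventually $t<\epsilon$, and $\mathbb P(|h_j|>\epsilon)\le e^{-(\epsilon-t)^2/(2t)}\le2\rho^{-2}$. Hence
$$\mathbb E\|T_\epsilon(m)\|^2\le2d/\rho^2=o(\sigma^2),\qquad\mathbb E\|m\|^2/d\le t+t^2\to0.$$
Apply Lemma A.3 with $z$ fixed, and then let $z$ decrease to zero. ∎

*Proof of Corollary 3.5.* If the claim fails, one of the two implications has a sequence of counterexamples with $\epsilon^2\rho\to\infty$. Pass to a subsequence along which the limits $\epsilon_0$ and $R$ exist. Since $c\ge1$,
$$\frac{\tilde nD(c^2\rho)}{\sigma^2}=(1+o(1))\frac{c^2\tilde n}{2n}.$$
By (3), $\frac12\le\psi(\epsilon_0)\le4\log2$.

If $\tilde n\ge53n/c^2$, then $R\ge26.5$, so $\lim\mathcal E^*\le Q(3.091)<10^{-3}$. If $\tilde n\le9n/c^2$, then $R\le4.5$, so $\lim\mathcal E^*\ge Q(3)>10^{-3}$. Either case is a contradiction. ∎

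## Appendix B. Theoretical Details for Section 4

*Proof of Theorem 4.1.* We show that $C=52800$ works, without trying to optimize it. The hypotheses give $k\le33\sigma^2\log(1/\delta)\le d$, so the partition exists. Put $\lambda=c^2\rho$ and $t=\sqrt{8k}$. Since $\sigma^2/\lambda=n/c^2$,
$$\tilde n\ge200\,t^2(\lambda^{-1}+\lambda^{-2}).\tag{15}$$

The chosen block satisfies $\|\mu_J\|^2\ge|J|$. Let $v=\mu_J/\|\mu_J\|$. The matrix with rows $\tilde x_i^\top/\sigma$ can be written as
$$X=\sqrt\lambda\,yv^\top+G,$$
where $y\in\{-1,1\}^{\tilde n}$ and $G$ is an independent standard Gaussian matrix.

We use the following standard bound (Vershynin, 2010, Corollary 5.35). For an $N\times l$ standard Gaussian matrix $G'$, with probability at least $1-2e^{-\tau^2/2}$, every unit vector $u$ satisfies $|\|G'u\|-\sqrt N|\le\sqrt l+\tau$. Also, by Gaussian concentration, a standard Gaussian vector in $\mathbb R^l$ has norm at most $\sqrt l+\tau$ with probability at least $1-e^{-\tau^2/2}$.

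Apply both facts to each block with $\tau=\sqrt{2k}$. There are at most $d/k\le k/1024$ blocks. So, except with probability $ke^{-k}\le e^{-k/2}\le\delta^{16}$, every unit vector $u$ supported in one block satisfies
$$\big|\|Gu\|-\sqrt{\tilde n}\big|\le t,\qquad|y^\top Gu|\le t\sqrt{\tilde n}.$$
On this event, (15) gives
$$\big|\|Xu\|^2-\tilde n-\tilde n\lambda(u^\top v)^2\big|\le2t\sqrt{\tilde n\lambda}+2t\sqrt{\tilde n}+t^2\le0.205\,\tilde n\lambda.$$
Since $\|X\hat u\|\ge\|Xv\|$, we obtain $(\hat u^\top v)^2\ge0.59>(3/4)^2$. In particular, $\hat u$ is supported in $J$.

Let $u_+\in\{\hat u,-\hat u\}$ satisfy $u_+^\top v>0$. Then $\mu^\top u_+\ge\frac34\sqrt{|J|}$ and $\|u_+\|_1\le\sqrt{|J|}$, so $M_\mu(u_+)\ge\sqrt k/4$. By (6) and the bound $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, the classifier $f_{u_+}$ has robust error at most $\delta/2$.

The real data are independent of $\hat u$. The conditional probability that step 4 returns $-u_+$ is therefore
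$$Q\big(\sqrt n\,\mu^\top u_+/\sigma\big)\le Q\big(3\sqrt k/(4\sigma)\big)\le\delta^9/2.$$
The expected robust error is at most $\delta^{16}+\delta/2+\delta^9/2\le\delta$. ∎
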